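# A Short Identification Proof for Correlated LLM Annotators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification theorem of Bouyamourn and Spirling for the correlated Dawid–Skene model, and give a simpler proof. We first observe that their estimators of rater accuracy are all one least-squares line, whether they use ground truth labels, majority votes, or an item model. A single conditional expectation then gives the limit in every case, including the biased one. We next identify the correlations by flipping the sign of one normal variable, with no differentiation. Beyond basic probability, the proof uses only Hoeffding's inequality. It covers the whole theorem and slightly sharpens its bias bounds.

## 1 Introduction

Researchers often ask several large language models (LLMs) to label the same documents. The classical model for combining such labels, due to Dawid and Skene [5], treats raters as independent given the truth. Dependence has since been modelled with latent normal variables [e.g. 12, 15] and, for LLMs, with Ising models [2].

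Bouyamourn and Spirling [3] use a multivariate probit. Their main theorem says that the prevalence, accuracies and correlations can be recovered from ground truth labels, from reliable raters, or from a model of the items. Their proof, the only one we know of, has five lemmas, a proposition and a corollary. It argues separately for each source of identification, passes through a general bias decomposition, and quotes Plackett's formula [11] for the derivative of the bivariate normal distribution function.

We prove the theorem from two short lemmas. The first replaces the three accuracy arguments and the bias decomposition with one regression. The second replaces Plackett's formula with a two-line identity, which writes an increment of the distribution function as the probability of an event.

Both lemmas draw on earlier ideas. Regression on class probabilities goes back to Goodman [6], and [3] uses it for the item model. It is developed by Kurbucz [8] and by McCartan et al. [10], who also note that it agrees with weighting when the probabilities are zero or one. The bias caused by a misclassified binary regressor is familiar from Aigner [1]. Monotonicity in the correlation is the bivariate case of Slepian's inequality [13], for which a geometric proof is known [4]. Our sign flip is a Gaussian instance of moving mass between the diagonals of a rectangle [14], and common and opposite Gaussian shifts are compared for another purpose in [17]. Locating a root by its sign change is standard [16, Lemma 5.10], as are exponential error bounds for majority vote [9].

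Our contribution is the reduction of the theorem to these two lemmas. Three routine steps are essentially as in [3]: applying Hoeffding's inequality, replacing the fitted score by the true one, and passing from parameters to outputs by continuity. No result of [3] is assumed.

Appendix A contains the complete proof.

## 2 Problem Setup: Three sources of identification

There are $I$ independent and identically distributed items and $K$ raters. Item $i$ has a document $D_i$, features $x_i$, votes $\mathbf y_i\in\{0,1\}^K$, and a true label $c_i\in\{0,1\}$ that is a function of $D_i$. We drop the index $i$ for a generic item. The prevalence, sensitivities and specificities are

$$\pi=P(c=1),\qquad \alpha_j=P(y_j=1\mid c=1),\qquad \gamma_j=P(y_j=0\mid c=0).$$

The assumptions below, and their numbers, are those of [3].

### 2.1 Observed labels

**Assumption 1** (Ground truth labels). *The analyst sees $c_i$ for $i$ in a set $\mathcal S$ that is chosen independently of all labels and votes.*

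### 2.2 Reliable raters

Let $\hat c$ equal one if more than half of the votes are one, and zero otherwise. For $K\ge2$, define the leave-one-out majority $\hat c_{-j}$ in the same way from the raters other than $j$.

**Assumption 2** (Reliable raters). *Either (a) or (b) holds.*

(a) Oracle. *Every leave-one-out majority $\hat c_{-j}$ equals $c$.*

(b) Conditional independence. *Given $c$, the votes are mutually independent, and the following margin is positive:*

$$\delta=\min_j\ \min\Big\{\frac1{K-1}\sum_{k\ne j}\alpha_k,\ \frac1{K-1}\sum_{k\ne j}\gamma_k\Big\}-\frac12 .$$

### 2.3 A model of the items

Let $Q=Q(D)$ be the output of a fixed feature-extraction recipe. The score is $e(x)=P(c=1\mid x)$, and $\hat e$ is the analyst's estimate of it.

**Assumption 3** (Mechanical feature extraction). $x\perp\!\!\!\perp(D,\mathbf y)\mid Q$.

**Assumption 4** (Semantic exclusion restriction). $Q\perp\!\!\!\perp\mathbf y\mid c$.

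**Assumption 5** (Item-model consistency). $0\le\hat e\le1$ *and* $I^{-1}\sum_i|\hat e(x_i)-e(x_i)|\xrightarrow{p}0$.

**Assumption 6** (Relevance). $\operatorname{Var}(e(x))>0$.

## 3 The Correlated Dawid–Skene Model

### 3.1 The pairwise agreement equation

Put $\mu_{1,j}=\Phi^{-1}(\alpha_j)$ and $\mu_{0,j}=\Phi^{-1}(1-\gamma_j)$, where $\Phi$ is the standard normal distribution function. Given $c$, the model draws $\mathbf z\sim\mathcal N(\boldsymbol\mu_c,R)$ for a correlation matrix $R=(\rho_{jj'})$, and sets $y_j=\mathbb I\{z_j>0\}$.

For a pair $j\ne j'$, write $\theta=(\pi,\alpha_j,\gamma_j,\alpha_{j'},\gamma_{j'})$ and

$$h_\theta(r)=\pi\,\Phi_2(\mu_{1,j},\mu_{1,j'};r)+(1-\pi)\,\Phi_2(\mu_{0,j},\mu_{0,j'};r),\qquad -1<r<1.$$

Here $\Phi_2(\cdot,\cdot\,;r)$ is the distribution function of two standard normals with correlation $r$. The theorem assumes only the following consequence of the model:

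$$P(y_j=y_{j'}=1)=h_\theta(\rho_{jj'}).\tag{1}$$

### 3.2 Estimating parameters: One line and one root

**Accuracy terms.** Given a label proxy $w_i\in[0,1]$, let $\hat L$ be the least-squares line of $y_{ij}$ on $w_i$, and set

$$\hat\alpha_j=\hat L(1),\qquad \hat\gamma_j=1-\hat L(0).\tag{2}$$

With $w=\hat e(x)$, this is the item-model estimator of [3]. With a binary $w$, the line passes through the two group means, so (2) becomes

$$\hat\alpha_j=\frac{\sum_i w_iy_{ij}}{\sum_i w_i},\qquad \hat\gamma_j=\frac{\sum_i(1-w_i)(1-y_{ij})}{\sum_i(1-w_i)}.$$

These are the other estimators of [3], which take $w=c$ on $\mathcal S$ under Assumption 1, and $w=\hat c_{-j}$ under Assumption 2. Thus (2) covers every path.

**The prevalence.** Depending on the path, $\hat\pi$ is the sample mean of $c$ on $\mathcal S$, of $\hat c$, or of $\hat e(x)$.

**Correlation terms.** Let $\varrho(\theta,s)$ be the solution $r$ of $h_\theta(r)=s$. Set $\varrho=1$ if $h_\theta<s$ throughout, and $\varrho=-1$ if $h_\theta>s$ throughout. Lemma 2 shows that $\varrho$ is well defined. The estimator is

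$$\hat\rho_{jj'}=\varrho(\hat\theta,S_{jj'}),\qquad S_{jj'}=\frac1I\sum_i y_{ij}y_{ij'} .$$

### 3.3 Model outputs: Probabilities, biases, and flags

Let $f_d(\mathbf y)$ be the $\mathcal N(\boldsymbol\mu_d,R)$ probability of the orthant whose signs match $\mathbf y$. The classification probability is

$$p(\mathbf y)=\frac{\pi f_1(\mathbf y)}{\pi f_1(\mathbf y)+(1-\pi)f_0(\mathbf y)}.$$

The LLM bias of rater $j$ is $y_j-p(\mathbf y)$. The flag is $\mathbb I\{\sigma(\mathbf y)>\tau\}$, where $\sigma=\sqrt{p(1-p)}$ and $\tau$ is a chosen threshold. Each output is estimated by plugging in the estimated parameters.

### 3.4 Identification of the model

**Theorem 1** (Identification, informal statement [3]). *The estimated parameters and outputs are consistent under Assumption 1, under Assumption 2(a), and under Assumptions 3–6. Under Assumption 2(b), the parameter estimates have an asymptotic bias that vanishes as raters are added.*

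The formal statement is in Appendix A.3. The idea of the proof is that, on every path, the proxy says nothing about rater $j$'s vote once the label is known. Regressing the vote on the proxy is then the same as regressing the label on the proxy, up to an affine map given by the accuracies. A calibrated proxy gives no bias, and a majority vote gives a bias controlled by its error rate. The remaining quantities follow by continuity.

## 4 Conclusion

The three identification paths of [3] differ only in the proxy that is supplied to one regression. Seen this way, consistency and bias come from the same calculation, and a sign flip supplies the monotonicity needed for the correlations.

## A Proofs

We use the law of large numbers, the continuous mapping theorem, and two standard facts.

**(H)** Hoeffding's inequality [7]: if $\bar X$ is the mean of $n$ independent variables in $[0,1]$ and $t>0$, then $P(\bar X\le E\bar X-t)\le e^{-2nt^2}$.

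**(G)** For positive definite $\Sigma$, the $\mathcal N(\boldsymbol\mu,\Sigma)$ probability of an orthant is positive and continuous in $(\boldsymbol\mu,\Sigma)$. This follows from the form of the density and dominated convergence.

Where an estimator is undefined, for example because a denominator is zero, give it any value. In each convergence claim below, this happens with probability tending to zero.

### A.1 The regression on a label proxy

Write $\Delta_j=\alpha_j+\gamma_j-1$, so that $|\Delta_j|\le1$ and $E[y_j\mid c]=1-\gamma_j+\Delta_jc$.

**Lemma 1** (Accuracies). *Let $w\in[0,1]$ be a function of the item with positive variance. Suppose that, for some constants $u$ and $v$,*

$$E[y_j\mid w,c]=E[y_j\mid c],\qquad E[c\mid w]=(1-u)\,w+v\,(1-w).\tag{3}$$

*Then the estimators (2) satisfy $\hat\alpha_j\xrightarrow{p}\alpha_j-u\Delta_j$ and $\hat\gamma_j\xrightarrow{p}\gamma_j-v\Delta_j$.*

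*Proof.* By the first condition in (3),

$$E[y_j\mid w]=1-\gamma_j+\Delta_j\,E[c\mid w].$$

By the second, this is affine in $w$, so it is the population least-squares line $L$. The coefficients of $\hat L$ are functions of the sample means of $w$, $w^2$, $y_j$ and $wy_j$, continuous wherever the variance of $w$ is positive. They therefore converge in probability to those of $L$. Finally, $L(1)=\alpha_j-u\Delta_j$ and $1-L(0)=\gamma_j-v\Delta_j$. □

### A.2 The root of the agreement equation

**Lemma 2** (Correlations). *The map $\varrho$ is well defined and continuous on $(0,1)^5\times[0,1]$.*

*Proof.* Fix $-1<r<r'<1$ and put $t=(r'-r)/2$. Let $(U,V)$ be centred normal with variances $1-t$ and covariance $(r+r')/2$. Its covariance matrix has the positive eigenvalues $1+r$ and $1-r'$. Let $T\sim\mathcal N(0,t)$ be independent of $(U,V)$.

Each of the four pairs $(U\pm T,V\pm T)$ has unit variances. Its correlation is $r'$ if the signs agree and $r$ if they differ. Hence, for all real $a$ and $b$,

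$$\begin{aligned}
&2\big[\Phi_2(a,b;r')-\Phi_2(a,b;r)\big]\\
&\quad=E\Big[\big(\mathbb I\{U-T\le a\}-\mathbb I\{U+T\le a\}\big)\big(\mathbb I\{V-T\le b\}-\mathbb I\{V+T\le b\}\big)\Big]\\
&\quad=P\big(|U-a|<|T|,\ |V-b|<|T|\big)\;>\;0 .
\end{aligned}$$

The first equality follows by expanding the product. The second holds because the two factors are almost surely $\operatorname{sign}(T)\,\mathbb I\{|U-a|<|T|\}$ and $\operatorname{sign}(T)\,\mathbb I\{|V-b|<|T|\}$. The probability is positive because $(U,V,T)$ has a positive density on $\mathbb R^3$.

So $h_\theta$ is strictly increasing, and by (G), $h_\theta(r)$ is continuous in $(\theta,r)$. Therefore $\varrho$ is well defined, and for every $r\in(-1,1)$,

$$\varrho(\theta,s)>r\iff h_\theta(r)<s,\qquad\qquad \varrho(\theta,s)<r\iff h_\theta(r)>s .$$

Both conditions describe open sets of $(\theta,s)$, so $\varrho$ is continuous. □

### A.3 Formal statement and proof of Theorem 1

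**Theorem 1 (formal statement).** *Let the items be independent and identically distributed, with $\pi$ and all $\alpha_j,\gamma_j$ in $(0,1)$. Let (1) hold for all pairs, with $\rho_{jj'}\in(-1,1)$. Fix $K$ and let $I\to\infty$.*

*(i) If Assumption 1 holds and $|\mathcal S|\to\infty$, then*

$$(\hat\pi,\hat{\boldsymbol\alpha},\hat{\boldsymbol\gamma},\hat R)\xrightarrow{p}(\pi,\boldsymbol\alpha,\boldsymbol\gamma,R).\tag{4}$$

*(ii) Assumption 2(a) implies (4). Under Assumption 2(b), the estimators converge in probability to constants $\pi^*,\alpha_j^*,\gamma_j^*,\rho_{jj'}^*$. With $\varepsilon_K=\exp(-2(K-1)\delta^2)$,*

$$|\alpha_j^*-\alpha_j|\le\frac{\varepsilon_K}{\pi},\qquad |\gamma_j^*-\gamma_j|\le\frac{\varepsilon_K}{1-\pi},\qquad |\pi^*-\pi|\le\varepsilon_K .\tag{5}$$

*If raters are added so that $K\to\infty$ with $\delta$ bounded away from zero, or merely with $K\delta^2\to\infty$, then these bounds tend to zero and $\rho^*_{jj'}\to\rho_{jj'}$ for each pair.*

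*(iii) Assumptions 3–6 imply (4).*

*If (4) holds and $R$ is positive definite, the estimated classification probabilities and LLM biases are consistent. So is the flag, at every vote pattern with $\sigma(\mathbf y)\ne\tau$.*

The bias bounds in [3] have denominators $\pi-\varepsilon_K$ and $1-\pi-\varepsilon_K$. They are meaningful when these are positive, and then they follow from (5). We have also made explicit three conditions that the proof in [3] uses: independence is mutual, the margin does not shrink too fast, and flags are not tied. Appendix B shows that none can be dropped.

*Proof.* **Accuracies and prevalence.** We check (3) for each proxy.

*The label.* For $w=c$, (3) holds with $u=v=0$, and $E[w]=\pi$. So $\hat\alpha_j,\hat\gamma_j,\hat\pi$ are consistent under Assumption 1, because the labelled items are independent and identically distributed given $\mathcal S$. They are also consistent under Assumption 2(a). There $\hat c_{-j}=c$ for all $j$, and $\hat c=c$ because the full vote share is the average of the $K$ leave-one-out shares.

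*The score.* For $w=e(x)=E[c\mid x]$, we have $E[c\mid w]=w$ and $E[w]=\pi$. Since $c$ is a function of $D$,

$$E[y_j\mid x,Q,c]=E[y_j\mid Q,c]=E[y_j\mid c].\qquad\text{[By Assumption 3, then Assumption 4]}$$

Conditioning on $(w,c)$ shows that (3) holds with $u=v=0$. The variance of $w$ is positive by Assumption 6. Using $\hat e$ in place of $e$ moves each sample mean in the proof of Lemma 1 by at most $2I^{-1}\sum_i|\hat e(x_i)-e(x_i)|$, which vanishes in probability by Assumption 5. So $\hat\alpha_j,\hat\gamma_j,\hat\pi$ are again consistent.

*The majority.* Under Assumption 2(b), take $w=\hat c_{-j}$. A majority can be wrong only if its share of correct votes is at most $\frac12$. Given $c$, that share has mean at least $\frac12+\delta$ in each leave-one-out panel and, by averaging, in the full panel. By (H),

$$P(w\ne c\mid c)\le\varepsilon_K,\qquad P(\hat c\ne c\mid c)\le\varepsilon_K .$$

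As $\varepsilon_K<1$, both $w$ and $\hat c$ have positive variance. Thus $\hat\pi\xrightarrow{p}\pi^*=E[\hat c]\in(0,1)$, and $|\pi^*-\pi|\le\varepsilon_K$.

The first condition in (3) holds because $w$ depends only on the other raters. The second holds because $w$ is binary, with $u=P(c=0\mid w=1)$ and $v=P(c=1\mid w=0)$. Lemma 1 gives the exact biases $-u\Delta_j$ and $-v\Delta_j$. Now

$$\pi u\le\big[P(w=1)+P(w=0,c=1)\big]u\le P(w=1,c=0)+P(w=0,c=1)\le\varepsilon_K,$$

and symmetrically $(1-\pi)v\le\varepsilon_K$. This proves (5). The limits lie in $(0,1)$, since $\alpha_j^*$ is between $\alpha_j$ and $1-\gamma_j$, and $\gamma_j^*$ is between $\gamma_j$ and $1-\alpha_j$.

**Correlations.** In every case, $\hat\theta$ converges in probability to some $\theta^*\in(0,1)^5$, and $S_{jj'}\xrightarrow{p}h_\theta(\rho_{jj'})$ by (1). By Lemma 2,

$$\hat\rho_{jj'}\xrightarrow{p}\varrho\big(\theta^*,h_\theta(\rho_{jj'})\big).$$

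This limit equals $\rho_{jj'}$ when $\theta^*=\theta$, which proves (4). It tends to $\rho_{jj'}$ when $\theta^*\to\theta$, which by (5) finishes part (ii).

**Model outputs.** Positive definiteness is an open condition. By (G), each of the $2^K$ numbers $p(\mathbf y)$ is therefore a continuous function of the parameters near their true values. The same is true of $y_j-p(\mathbf y)$, of $\sigma(\mathbf y)$, and of the flag when $\sigma(\mathbf y)\ne\tau$. The last claim follows from (4). □

## B Why the side conditions are needed

These examples are not part of the proof. Each satisfies (1), with $R$ the identity.

**Mutual independence.** Assumption 2(b) is displayed in pairwise notation in [3], but the exponential bound fails under pairwise independence alone. Take $K=4n+1$ and $\pi=\frac12$. Independently of $c$, let the set of correct raters be empty with probability $q=1/(12n+4)$, and otherwise a uniformly random set of size $3n+1$.

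Each rater is then correct with probability $\frac34$, and each pair with probability $\frac9{16}$. So the votes are pairwise independent given $c$, and $\delta=\frac14$. Rater $j$ agrees with $\hat c_{-j}$ exactly when $j$ is correct or the set is empty. By symmetry between the classes, $\alpha_j^*=\frac34+q$. The bias $q=1/(3K+1)$ is not exponentially small.

**The margin.** Take conditionally independent raters with $\alpha_k=\gamma_k=\frac12+4^{-k}$, and let $\pi=\frac13$. Then $\delta>0$ for every $K\ge2$. In either class, the number of positive votes has mean $K/2+O(1)$ and variance $K/4+O(1)$. The central limit theorem gives $\pi^*\to\frac12\ne\pi$.

**Tied flags.** Lemma 5 of [3] also excludes the case $\sigma=\tau$. Take one rater, all labels observed, $\pi=\frac12$, $\alpha_1=\gamma_1=\frac34$, and $\tau=\sqrt3/4$. Then $p(1)=\frac34$, and the true flag for a positive vote is zero. The estimate $\hat p(1)$ is the fraction of positive labels among items with a positive vote. The estimated flag is one when $\frac14<\hat p(1)<\frac34$, and by the central limit theorem this has probability tending to $\frac12$.
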